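# Sums of Lipschitz Convex Losses of Unknown Features with Bounded Sparsity Can Be Minimized with Nearly Linearly Many Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature information can remove the effect of ill-conditioning in zeroth-order optimization, but a Hessian in dimension $d$ costs about $d^2$ function values. For general convex objectives at high accuracy, this cost is unavoidable. We show that it can be avoided for sums of convex, globally Lipschitz losses of $k$-sparse linear features. The losses and features are unknown, and only the sum can be evaluated. Our randomized method reaches error $\varepsilon$ with $\widetilde O(2^k\,\mathrm{poly}(k)\,d)$ evaluations for real features, and with $\widetilde O(kd)$ evaluations for features with entries in $\{0,\pm1\}$. The hidden factors are polylogarithmic in $d$, $1/\varepsilon$ and known bounds on the number of terms and the scale of the data. No smoothness or condition number is involved. For fixed $k$, the bound is optimal up to these factors. The method tolerates inverse-polynomial evaluation errors and uses queries at a polynomially large distance from the solution.

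## 1. Introduction

Zeroth-order (ZO) methods minimize a function using only its values. For convex objectives there are two standard ways to reach high accuracy. Accelerated random search uses $O(d\sqrt\kappa\log(1/\varepsilon))$ evaluations, where $\kappa$ is the condition number [2]. Cutting-plane methods do not depend on $\kappa$, but use $\widetilde O(d^2)$ evaluations [3, 4].

Kim et al. [1] look for the benefit of curvature without its quadratic cost. Their method, ZO-SAH, estimates Hessians on random two-dimensional coordinate subspaces. It performs well on logistic regression, although its proved rate still depends polynomially on the conditioning. Their work raises a basic question: *can curvature measured on a few coordinates at a time remove the condition number, at a total cost of only a few gradients?*

In general it cannot. A quadratic has only pairwise interactions, yet convex quadratics require $\Omega(d^2)$ evaluations at high accuracy [7]. Logistic regression with sparse features has more structure, because each local interaction is itself convex. We therefore consider

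$$f(x)=\sum_{e=1}^M\phi_e(\langle a_e,x\rangle),\qquad x\in\mathbb R^d,\tag{1}$$

where each loss $\phi_e$ is convex and Lipschitz on $\mathbb R$, and each feature $a_e$ has at most $k$ nonzero entries. Logistic, hinge, Huber and quantile losses are examples. The number of terms can far exceed $d$, and both the gradient and the Hessian can be dense.

For fixed $k$, we answer the question affirmatively on this class. Nearly linearly many values of $f$ suffice, and $d$ values are necessary. The best published bound we know for this class and oracle, with polylogarithmic dependence on accuracy and conditioning, is the general $\widetilde O(d^2)$.

Like ZO-SAH, our method measures curvature on two-dimensional subspaces. It chooses coordinates according to the curvature they carry, and it keeps all sampled curvature in a model. The model defines a geometry in which the gradient, although dense, can be estimated from very few values.

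## 2. Related work

**Zeroth-order optimization.** Near-quadratic lower bounds for convex minimization from exact values are proved in [5, 6], and a quadratic bound for quadratics in [7]. Compressed sensing reduces the cost of gradients that are assumed to be sparse or compressible [15, 16]. In our setting, a form of compressibility follows from convexity of the terms.

**Hessian informed methods.** Low-rank [8], diagonal [9] and subspace [1] estimates make curvature cheaper. Partial separability [10] and Hessian sparsity [11] are other classical sources of savings. The Hessian of (1) need not be sparse or have low rank, even for $k=2$.

**Methods with access to the terms.** Dong et al. [12] minimize a sum of $M$ convex functions of $k$ variables with $\widetilde O(kM)$ subgradient queries to individual terms. High-accuracy running times for sums of bivariate terms are studied in [13]. Gholizadeh and Jiang [14] solve sparse linear programs with $\widetilde O(kd^{3/2})$ communication when the parties hold the rows. We have no direct access to any term.

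**Origins of the techniques.** Our potential is related to inscribed ellipsoids [21] and Lewis weights [22, 23]. The gradient estimator combines atomic norms [17], a fit in the style of the Dantzig selector [18], and randomized multilevel debiasing [19, 20]. Perturbing a point before taking finite differences follows [4], and normalizing by a target value goes back to Polyak [27]. Second derivatives are used to identify ridge functions in [24], and additive queries are used to reconstruct hypergraphs in [25].

## 3. Preliminaries

**Assumptions 1 (Function properties).** The objective has the form (1). Each $a_e$ is a unit vector with at most $k\le d$ nonzero entries, all of magnitude at least $\alpha$. Each $\phi_e:\mathbb R\to\mathbb R$ is convex and $G_e$-Lipschitz, with $\sum_eG_e\le G$. There is a minimizer $x^*$ with $\|x^*\|\le R$. The algorithm knows only $d,k,M,\alpha,G,R$ and an accuracy $0<\varepsilon\le GR$.

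An upper bound on $M$ suffices, since zero terms can be added. In the *ternary case*, each $a_e$ is known to be a multiple of a vector in $\{0,\pm1\}^d$, and we take $\alpha=k^{-1/2}$. Put $r=1$ in the ternary case and $r=k$ otherwise. Let $N=2^L$ be the smallest power of two with

$$N\ge N_0\,\frac{2^r\,d\,M\,GR}{\alpha\,\varepsilon},$$

where $N_0$ is a sufficiently large absolute constant.

**Assumptions 2 (Oracle).** A query at $x\in\mathbb R^d$ returns $\tilde f(x)$, where $\tilde f$ is a fixed measurable function with $|\tilde f-f|\le GR\,N^{-60}$.

Except in the statements of results, we rescale so that $G=R=1$. Then $f$ is 1-Lipschitz. We write $f^*=f(x^*)$ and count only evaluations. Ties are broken by any fixed measurable rule.

**Norms.** For $\Sigma\succ0$, let $\|a\|_\Sigma=(a^\top\Sigma a)^{1/2}$. Let $\mathcal A$ be the set of $k$-sparse vectors with $\|a\|_\Sigma\le1$. Let $\|\cdot\|_{\mathcal A}$ be the norm with unit ball $\operatorname{conv}\mathcal A$, and put $\|\theta\|_*=\max_{a\in\mathcal A}a^\top\Sigma\theta$. Then

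$$\|\theta\|_*\le\|\theta\|_\Sigma\le\|\theta\|_{\mathcal A},\qquad \|\theta\|_\Sigma^2\le\|\theta\|_*\|\theta\|_{\mathcal A}.\tag{2}$$

## 4. Sampled subspace curvature

A *run* of the method receives a target $\tau$ and a tolerance $\Delta\ge\varepsilon/8$. It seeks a point with $\tilde f\le\tau+\Delta$. We call the target *valid* if $f^*\le\tau\le f^*+\Delta$. The parameters are

$$n=20L,\qquad s=\frac1{2\cdot10^6L^4},\qquad \delta=14L^{3/2}s,\qquad K=\frac{14n}{s},$$

$$\eta=\frac1{5000LK^2},\qquad T=\Big\lceil\frac{160dL}{\eta}\Big\rceil.$$

### 4.1. Model and probing direction

We maintain a model

$$h(x)=\ell(x)+\sum_j|\langle u_j,x\rangle-b_j|,$$

where $\ell$ is affine and the $u_j$ are nonzero and $k$-sparse. Let $\psi(\xi,\sigma)=\max_{|y|\le1}\{y\xi+(1-y^2)\sigma\}$. The search point $c$ and the geometry $\Sigma$ are a minimizer in

$$\Phi(h)=\min_{c,\ \Sigma\succ0}\Big\{\ell(c)+\sum_j\psi\big(\langle u_j,c\rangle-b_j,\|u_j\|_\Sigma\big)-\tfrac12\ln\det\Sigma\Big\}.\tag{3}$$

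To choose a direction, draw $z_0,\dots,z_n$ independently from $\mathcal N(0,\Sigma)$ and define

$$\Gamma(w)=\tilde f(c+w)+\tilde f(c-w)-2\tau.$$

Start from $\bar w=0$. While some $w'=\bar w\pm sz_i$ with $i\ge1$ satisfies $\Gamma(w')>2\Gamma(\bar w)$, move to $w'$, making at most $2L$ moves. Then set

$$\bar\Gamma=\Gamma(\bar w),\qquad w=\bar w+N^{-3}z_0,\qquad g=\nabla f(c+w)+\nabla f(c-w).$$

Almost surely, every term is differentiable at $c\pm w$. The algorithm never computes $g$ itself.

### 4.2. Estimating curvature and gradient

For a set $C$ of terms, let $f_C$ be their sum, and define

$$m(C)=f_C(c+w)+f_C(c-w)-2f_C(c),\qquad q(C)=\nabla f_C(c+w)-\nabla f_C(c-w).$$

Both quantities are additive in $C$, and $m(C)\ge0$.

**Filtering terms.** A subspace $V$ is *admissible* if every $a_e$ lies in $V$ or at distance at least $\alpha/2$ from it. Its *filter* is the set $C=\{e:a_e\in V\}$. A Lipschitz convex loss has finite total curvature. A long random shift orthogonal to $V$ therefore makes the terms outside $C$ nearly affine, and leaves those in $C$ unchanged.

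For each measurement, draw a fresh $\omega\sim\mathcal N(0,N^{66}\Pi_{V^\perp})$, where $\Pi_{V^\perp}$ is the orthogonal projection. Replace $\omega$ by $0$ if $\|\omega\|>N^{34}$. With $H(x)=\tilde f(x+\omega)$ and $\rho=N^{-37}$, estimate $m(C)$ and $q(C)_i$ by

$$H(c+w)+H(c-w)-2H(c),\qquad \frac{H(c+w+\rho\mathbf e_i)-H(c+w)-H(c-w+\rho\mathbf e_i)+H(c-w)}{\rho}.\tag{4}$$

The second expression is a mixed difference on the two-dimensional subspace spanned by $w$ and the coordinate vector $\mathbf e_i$.

**Patterns.** The *pattern of length $l$* of $a_e$ records which of its first $l$ entries are nonzero. In the ternary case it also records their signs. There we assume, after reflecting $\phi_e$ if necessary, that the first nonzero entry of $a_e$ is positive.

Let $C(p)$ be the set of terms with pattern $p$. For $p$ of length $d$, we call $C(p)$ a *class*. The features in a class span a space of dimension at most $r$.

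The indicator of $C(p)$ is a signed sum of at most $2^r$ filter indicators:

- In the general case, apply inclusion–exclusion to the subspaces $\{a:a_i=0\text{ for all }i\le l,\ i\notin J\}$, for $J\subseteq\operatorname{supp}p$. These are admissible.
- In the ternary case, use $V_p=\{a:(a_1,\dots,a_l)\in\mathbb Rp\}$, and subtract the filter of $V_0$ if $p\ne0$. The subspace $V_0$ is admissible. If $p\ne0$ and $a_e\notin V_p$, some minor $a_{e,i}p_j-a_{e,j}p_i$ has magnitude at least $\alpha$. The distance from $a_e$ to $V_p$ is then at least $\alpha/\sqrt2$.

**Curvature estimation.** We build a pattern from left to right. Given $p$, we locate the next nonzero entry, or decide that there is none, by bisection. In the ternary case we then choose its sign. When there is no further nonzero entry, or $k$ have been placed, we pad with zeros.

This defines a binary tree of depth at most $2kL$ whose leaves are the classes. The set of terms at each node is a pattern set or a difference of two nested pattern sets. Its mass $m$ can therefore be estimated from at most $2^{r+1}$ filters.

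At each node, choose a child with probability proportional to the positive part of its estimated mass, using a fair coin if both vanish. At the leaf, estimate $q$ on the support of the pattern, obtaining a $k$-sparse vector $\tilde q$. Output

$$u=\frac{\tilde q}{\max\{\|\tilde q\|_\Sigma,N^{-2}\}},\tag{5}$$

or $u=0$ if $\|\tilde q\|>3$. This costs $O(2^rkL)$ evaluations.

**Gradient estimation.** Let $\bar g$ be a known scalar multiple of $g$. We measure $\langle\bar g,z\rangle$ with four evaluations, using forward differences of length $\rho$ along $z/\|z\|$ at $c\pm w$.

Set $g_0=0$. To obtain $g_j$, draw $n_j=C_02^jkL$ fresh vectors $z\sim\mathcal N(0,\Sigma)$, where $C_0$ is a large integer constant. Let $Y_z$ be the measured values, and put

$$g_j'=g_{j-1}+\frac1{n_j}\sum_z\big(Y_z-\langle g_{j-1},z\rangle\big)\Sigma^{-1}z,\qquad g_j\in\arg\min_{\|p\|_{\mathcal A}\le1}\|p-g_j'\|_*.$$

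The estimator draws a level $j\in\{1,\dots,10L\}$ with probability $2^{-j}$, computes $g_1,\dots,g_j$, and outputs

$$\hat g=2^j(g_j-g_{j-1}).\tag{6}$$

It outputs $0$ if no level is drawn or if $\|\hat g\|_*>3$.

**Algorithm 1 (one run).** Start with $h(x)=\|x\|_1$ and repeat the following $T$ times.

1. Compute $(c,\Sigma)$ from (3). Put $t_i=\operatorname{sgn}(c_i)\mathbf e_i/\sqrt{\Sigma_{ii}}$, with $\operatorname{sgn}0=1$.
2. If some $\Sigma_{ii}\ge16$, set $u=\theta=t_i$ and go to step 7. Otherwise, if some $|c_i|\ge3$, set $u=0$ and $\theta=t_i$, and go to step 7.
3. If $\tilde f(c)\le\tau+\Delta$, **return** $c$.
4. Draw $z_0,\dots,z_n$. If some $\|z_i\|>N$, set $u=\theta=0$ and go to step 7. Otherwise compute $\bar w$, $\bar\Gamma$ and $w$.
5. If no move was made, set $u=0$ and $\lambda=1/\bar\Gamma$. Otherwise sample $u$ by (5) and set $\lambda=4\delta/\bar\Gamma$.
6. Set $\theta=K\hat g$, where $\hat g$ is the estimator (6) for $\bar g=\lambda g/K$.
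7. Update $h(x)\leftarrow h(x)+\eta\langle\theta,x-c\rangle+\eta|\langle u,x-c\rangle|$.

**Discussion.** Sampled curvature enters the model through an absolute value. Curvature observed at $c$ may disappear on the way to $x^*$, so a quadratic term could penalize $x^*$ too heavily. Linear growth is what convexity guarantees.

### 4.3. Convergence analysis

**Theorem 1.** *Under Assumptions 1 and 2, there is a randomized algorithm that, with probability at least $1-1/N$, returns $\hat x\in[-3R,3R]^d$ with $f(\hat x)-f^*\le\varepsilon$. It makes*

$$O(2^r\,k\,d\,L^{16})$$

*queries, all of norm at most $RN^{35}$. In the ternary case, this is $O\big(kd\log^{16}(2dMGR/\varepsilon)\big)$.*

**Proposition 2.** *Let $k=1$, $M=d$ and $\varepsilon\le GR/(1024d^2)$. An algorithm that reaches error $\varepsilon$ with probability at least $2/3$ on every function satisfying Assumptions 1 needs at least $d$ queries in the worst case, even with exact values.*

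**Sketch of proof of Theorem 1.** We follow the potential $\Phi(h)-h(x^*)$, which is initially nonnegative and never exceeds $5dL$. Up to second-order terms, an update increases it by $\eta$ times

$$P(u,\theta)=\|u\|_\Sigma-|\langle u,v\rangle|+\langle\theta,v\rangle,\qquad v=c-x^*.\tag{7}$$

The choice of $w$ ensures $\|\lambda g\|_{\mathcal A}\le K$, so $\theta$ is nearly unbiased and has a polylogarithmic second moment. Monotonicity of each $\phi_e'$ shows that the third term in (7) nearly pays for the second on average. Hence $\mathbb EP\ge1/4$, and a run with a valid target is unlikely to last $T$ steps. Complete proofs of both results are in the appendix.

## 5. Application to logistic regression

Several benchmarks in [1], including *a3a*, *a5a* and *w1a*, have sparse binary features. Consider

$$F(x)=\frac1M\sum_{e=1}^M\ln\big(1+\exp(-y_e\langle p_e,x\rangle)\big)+\frac\mu2\|x\|^2,$$

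where $\mu$ is known. The labels $y_e\in\{\pm1\}$ and the $k$-sparse vectors $p_e\in\{0,1\}^d$ are unknown.

**Corollary 3.** *For $\mu,\varepsilon\in(0,1/2]$, an $\varepsilon$-minimizer of $F$ can be found with probability at least $2/3$ from $O\big(kd\log^{16}(dM/(\mu\varepsilon))\big)$ values of $F$, each given to inverse-polynomial accuracy.*

*Proof.* Since $F(0)<1$, the minimizer has norm at most $R=\sqrt{2/\mu}$. Continue each $\mu x_i^2/2$ by its tangent lines outside $[-3R,3R]$. This changes $F$ by a known function that vanishes on $[-3R,3R]^d$, and the minimizer of $F$ remains a minimizer. Apply the ternary case of Theorem 1 with $M+d$ terms and $G=\sqrt k+3\mu Rd$. ∎

Up to logarithms, the general methods [2, 4] give $\min\{d\sqrt{k/\mu},\,d^2\}$ evaluations for this problem.

## 6. Conclusion

For Lipschitz convex losses of features with bounded sparsity, high-accuracy minimization costs as much as polylogarithmically many finite-difference gradients. The result concerns query complexity. The logarithmic factors are large, the internal convex programs involve all supports of size $k$, and we make no claim of practical speed. The filter needs globally Lipschitz losses and distant queries. We do not settle the case of arbitrary convex terms in $k$ variables, or whether the factor $2^k$ is necessary for real features.

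# Appendix

Appendix A proves Theorem 1, and Appendix B proves Proposition 2. Throughout we use $2^rdM/(\alpha\varepsilon)\le N/N_0$. The choice of $N_0$ absorbs constants and fixed powers of $L$ into powers of $N$. In particular,

$$r\le L,\qquad \Delta\ge1/N,\qquad N^{-3}\le s,\qquad \delta\le1/4,\qquad K\sqrt d\le N.$$

We use two standard inequalities [26].

- **Gaussian norms.** A standard Gaussian vector in $\mathbb R^p$ has norm above $\sqrt p+t$ with probability at most $e^{-t^2/2}$.
- **Bernstein's inequality.** Let $X,Y$ be centered and jointly Gaussian, with variances at most 1. For $0<t\le1$, the average of $n'$ independent copies of $XY$ differs from its mean by more than $t$ with probability at most $2e^{-c_0n't^2}$. Here $c_0>0$ is an absolute constant.

## A. Convergence analysis

### A.1. Updating the model

**Lemma 4.** *Suppose the minimum in (3) is attained at $(c,\Sigma)$, and let $W=\sum_j\|u_j\|$.*

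*(a) We have $\Sigma\succeq W^{-2}I$, and $\|\theta\|_\Sigma\le\sqrt d\,\|\theta\|_*$ for every $\theta$.*

*(b) Let $\|\theta\|_*\le1/4$ and $h'(x)=h(x)+\langle\theta,x-c\rangle+|\langle u,x-c\rangle|$. Then the minimum defining $\Phi(h')$ is attained, and*

$$\Phi(h')\ge\Phi(h)+\|u\|_\Sigma-2\|u\|_\Sigma^2-9\|\theta\|_\Sigma^2.$$

*Proof.* Put $\xi_j=\langle u_j,c\rangle-b_j$ and $\sigma_j=\|u_j\|_\Sigma$. The maximizer $y_j$ in $\psi(\xi_j,\sigma_j)$ is unique, and $\xi_j=2y_j\sigma_j$ whenever $|y_j|<1$. The gradient of $\psi$ at this point is $(y_j,1-y_j^2)$.

Put $\pi_j=(1-y_j^2)\sigma_j$ and $\hat u_j=u_j/\sigma_j\in\mathcal A$. Stationarity in $c$ and $\Sigma$ gives

$$\nabla\ell+\sum_jy_ju_j=0,\qquad\sum_j\pi_j\hat u_j\hat u_j^\top=\Sigma^{-1}.\tag{8}$$

Multiplying the second identity by $\Sigma$ and taking traces gives $\sum_j\pi_j=d$.

(a) Since $\pi_j\le\sigma_j$, every $x$ satisfies

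$$\|x\|_{\Sigma^{-1}}^2\le\sum_j|\langle u_j,x\rangle|\,|\langle\hat u_j,x\rangle|\le W\|x\|\,\|x\|_{\Sigma^{-1}}.$$

This proves the first claim. With $\theta_j=\hat u_j^\top\Sigma\theta$, equation (8) gives $\|\theta\|_\Sigma^2=\sum_j\pi_j\theta_j^2\le d\|\theta\|_*^2$.

(b) We have $|\theta_j|\le1/4$. An affine change of variables shifts $\Phi(h)$ and $\Phi(h')$ by the same constant, so we may assume $c=0$ and $\Sigma=I$. Then

$$\Phi(h)=\ell(0)+\sum_jy_j\xi_j+d.$$

Define $y_j'=y_j-(1-y_j^2)\theta_j$. Expanding gives

$$1-y_j'^2=(1-y_j^2)(1+\beta_j),\qquad\beta_j=2y_j\theta_j-(1-y_j^2)\theta_j^2.$$

Here $|\beta_j|\le2|\theta_j|\le1/2$, so $|y_j'|\le1$.

By (8), $\sum_j(y_j'-y_j)u_j=-\theta$. Hence the affine function

$$\ell(x)+\langle\theta,x\rangle+\sum_jy_j'(\langle u_j,x\rangle-b_j)$$

is constant. Its value is $B=\Phi(h)-d-2\sum_j\pi_jy_j\theta_j$.

Let $E_1=\sum_j\pi_j\beta_j\hat u_j\hat u_j^\top$ and $E=E_1+uu^\top/\|u\|$, omitting the last term if $u=0$. Then $E\succeq-I/2$.

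Consider the objective (3) for $h'$ at a point $(x,S^2)$ with $S\succ0$. Bound each old $\psi$ from below using $y_j'$, and the new one using $y=0$. Since $\|Sa\|\ge a^\top Sa$ for unit vectors $a$, the objective is at least

$$B+\operatorname{tr}\big(S(I+E)\big)-\ln\det S\ \ge\ B+d+\ln\det(I+E).\tag{9}$$

The matrix $U$ with rows $\sqrt{\pi_j}\,\hat u_j^\top$ has orthonormal columns, and $E_1=U^\top\operatorname{diag}(\beta_j)U$. Thus $\|E_1\|_F^2\le\sum_j\pi_j\beta_j^2\le4\|\theta\|^2$. The inequality $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$ now gives

$$\ln\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2\ge2\sum_j\pi_jy_j\theta_j-\|\theta\|^2+\|u\|-8\|\theta\|^2-2\|u\|^2.$$

Substituting into (9) proves the stated inequality.

For attainment, the left side of (9) confines $S$ to a compact set of positive definite matrices on each sublevel set. The objective is also at least $h'(x)-\ln\det S$, and

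$$h'(x)\ge B+\sum_j(1-|y_j'|)\,|\langle u_j,x\rangle-b_j|.$$

The vectors $u_j$ with $|y_j'|<1$ are those with $\pi_j>0$, and they span $\mathbb R^d$ by (8). So $x$ is bounded as well. ∎

For the initial model, $\psi(\xi,\sigma)\ge\sigma$ and Hadamard's inequality show that the minimum is $d$, attained at $(0,I)$.

By construction, every update in Algorithm 1 has a $k$-sparse $u$, with

$$\|u\|_\Sigma\le1,\qquad\|u\|\le3N^2,\qquad\|\theta\|_*\le3K.\tag{10}$$

Since $3\eta K\le1/4$, Lemma 4 applies at every step, whatever the target. Also $W\le d+3N^2T\eta\le N^4$ throughout. Whenever step 3 is reached, it follows that

$$N^{-8}I\preceq\Sigma\preceq16dI,\qquad\|v\|\le4\sqrt d,\qquad|\langle a,v\rangle|\le N^5\|a\|_\Sigma\ \text{ for all }a.\tag{11}$$

### A.2. Bounds on the gradient and curvature estimates

Fix an iteration that reaches step 4, and condition on its past.

Let $\operatorname{osc}_e(X,t)$ be the diameter of the set of subgradients of $\phi_e$ on $[X-t,X+t]$. This equals the mass of that interval under the measure $\phi_e''$, whose total mass is at most $2G_e$. If $X$ is Gaussian with standard deviation at least $\sigma$, Fubini's theorem gives

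$$\mathbb E\operatorname{osc}_e(X,t)\le2G_et/\sigma.\tag{12}$$

Let $\mathcal E$ be the event that all terms are differentiable at $c\pm w$ and the following hold.

- **(E1)** $\max_{i\ge1}|\langle a_e,z_i\rangle|\ge\|a_e\|_\Sigma/2$ for every $e$.
- **(E2)** $|\langle a,z_i\rangle|\le7\sqrt L\,\|a\|_\Sigma$ for every $i\ge0$ and every $a$ in the span of a class.
- **(E3)** $\|z_i\|\le N$ for every $i\ge0$.
- **(E4)** $\sum_{e,\pm}\operatorname{osc}_e(\langle a_e,c\pm w\rangle,\rho)\le N^{-15}$.

Condition (E1) fails with probability at most $M2^{-n}\le N^{-19}$. The Gaussian norm bound with $t=6\sqrt L$ shows that (E2) and (E3) each fail with probability at most $N^{-16}$.

Given $z_1,\dots,z_n$, the variables in (E4) are Gaussian with standard deviation at least $N^{-7}$. By (12) and Markov's inequality, (E4) fails with probability at most $4N^{-15}$. Hence $\Pr(\mathcal E)\ge1-N^{-14}$.

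On $\mathcal E$ we have $\|w\|\le N/2$. Also, for any set of terms, the forward differences of length $\rho$ at $c+w$ and $c-w$ along a unit vector have total error at most $N^{-15}$. Oracle errors add at most $4N^{-60}/\rho=4N^{-23}$.

**Lemma 5 (Gradient estimate).** *The estimator (6) always satisfies $\mathbb E\|\hat g\|_\Sigma^2\le60L$ and uses $O(kL^2)$ evaluations in expectation. If $\|\bar g\|_{\mathcal A}\le1$ and $|Y_z-\langle\bar g,z\rangle|\le N^{-13}\|z\|_{\Sigma^{-1}}$ for all $z$, then*

$$\|\mathbb E\hat g-\bar g\|_*\le2N^{-10}.$$

*Proof.* At level $j$, inequality (2) gives $\|\hat g\|_\Sigma^2\le3\cdot2^{j+1}$, and the cost is $O(2^jkL)$. Averaging over the levels proves the first two claims.

For the last claim, regard the whole sequence $g_1,\dots,g_{10L}$ as generated independently of the level. We show by induction that, outside an event of probability $N^{-20}$,

$$\|g_j-\bar g\|_*\le2^{-j}\quad\text{for all }j.\tag{13}$$

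This holds for $j=0$. If it holds for $j-1$, then $D=\bar g-g_{j-1}$ satisfies $\|D\|_\Sigma\le2\cdot2^{-j/2}$, by (2). With exact measurements, for $a\in\mathcal A$,

$$a^\top\Sigma(g_j'-\bar g)=\frac1{n_j}\sum_z\langle D,z\rangle\langle a,z\rangle-a^\top\Sigma D.$$

By Bernstein's inequality, its magnitude exceeds $2^{-j}/8$ with probability at most $2\exp(-c_0C_0kL/256)$.

Take a $1/2$-net of the unit $\Sigma$-sphere on each support of size $k$. Together these nets have at most $(5d)^k\le N^{2k}$ points. For large $C_0$, a union bound shows that the exact-measurement error has $\|\cdot\|_*$-norm at most $2^{-j}/4$, except with probability $N^{-22}$.

Except with probability $N^{-22}$, all vectors drawn at this level have $\|z\|_{\Sigma^{-1}}\le N$. The measurement errors then contribute at most $N^{-11}\le2^{-j}/4$. Thus $\|g_j'-\bar g\|_*\le2^{-j}/2$. Since $\bar g$ is feasible in the definition of $g_j$, the triangle inequality gives (13).

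Under (13), no output is discarded, and the average over the levels telescopes to $g_{10L}$. The bias is therefore at most $N^{-10}+4N^{-20}$. ∎

**Lemma 6 (Curvature estimate).** *Fix $z_0,\dots,z_n$ in $\mathcal E$, and suppose the total mass $m=m(\{1,\dots,M\})$ is at least $\varepsilon/16$. Draw a class $C$ with probability $m(C)/m$, and put*

$$u^\circ=\frac{q(C)}{\max\{\|q(C)\|_\Sigma,N^{-2}\}}.$$

*Then the output $u$ of (5) can be coupled with $u^\circ$ so that $\mathbb E\|u-u^\circ\|_\Sigma\le N^{-8}$.*

*Proof.* Consider one measurement for an admissible subspace $V$ with filter $C_V$. If $a_e\notin V$, then $\langle a_e,\omega\rangle$ has standard deviation at least $N^{33}\alpha/2$ before truncation. By (12),

$$\mathbb E\sum_{a_e\notin V}\operatorname{osc}_e(\langle a_e,c+\omega\rangle,N)\le N^{-31}.$$

Apply Markov's inequality, and use the Gaussian norm bound for the truncation. Except with probability $N^{-15}$, on the ball $\|x-c\|\le N$ we have

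$$f(x+\omega)=f_{C_V}(x)+\text{an affine function}+\text{an }N^{-15}\text{-Lipschitz function}.$$

The affine part cancels in (4). Using (E4) and the oracle accuracy, each estimate in (4) then has error at most $N^{-13}$.

There are at most $N^2$ measurements, and each signed sum has at most $2^{r+1}\le N$ terms. Except with probability $N^{-13}$, all node masses and all entries of $\tilde q$ therefore have error at most $N^{-12}$.

Suppose a node has children with masses $m_1,m_2$ and nonnegative estimates $\tilde m_1,\tilde m_2$. The probability $\tilde p$ of choosing the first child satisfies

$$\tilde p\,(m_1+m_2)-m_1=(1-\tilde p)(\tilde m_1-m_1)-\tilde p\,(\tilde m_2-m_2).$$

So $\tilde p$ differs from the exact probability by at most $N^{-12}/(m_1+m_2)$. The exact walk visits this node with probability $(m_1+m_2)/m$, and at most $2kLM$ internal nodes have positive mass. The two walks can thus be coupled to agree, with all measurements accurate, except with probability

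$$2kLM\,N^{-12}/m+N^{-13}\le2N^{-10}.$$

When they agree, $\|\tilde q-q(C)\|_\Sigma\le N^{-11}$ by (11). The vector $\tilde q$ is not discarded, since $\|q(C)\|\le2$. The map in (5) projects $N^2\tilde q$ onto the unit $\Sigma$-ball, so it is $N^2$-Lipschitz. Hence $\mathbb E\|u-u^\circ\|_\Sigma\le N^{-9}+4N^{-10}\le N^{-8}$. ∎

### A.3. Progress in one step

**Lemma 7.** *If the target is valid, every iteration that does not return satisfies $\mathbb EP(u,\theta)\ge1/4$, conditionally on its past.*

*Proof.* For step 2, note that $\operatorname{sgn}(c_i)v_i\ge|c_i|-1$. The first branch gives $P\ge1-2/4$, and the second gives $P\ge2/4$.

Now suppose step 4 is reached, and fix $z_0,\dots,z_n$ in $\mathcal E$. Define

$$Q(x)=f(c+x)+f(c-x)-2f^*.$$

This function is 2-Lipschitz. Validity of the target gives

$$\Gamma-2N^{-60}\le Q\le\Gamma+2\Delta+2N^{-60}.$$

We also have $\bar\Gamma\ge\Gamma(0)>2\Delta$ and $\|w-\bar w\|\le N^{-2}\le\Delta/100$.

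*The direction search ends before its cap.* After $2L$ moves we would have $\Gamma(\bar w)>2N$. However, $\Gamma(\bar w)\le2\|v\|+2\|\bar w\|+1\le N$. Hence fewer than $2L$ moves occur, and $\Gamma(\bar w\pm sz_i)\le2\bar\Gamma$ for all $i\ge1$. It follows that

$$Q(w+sz_i)+Q(w-sz_i)\le4\bar\Gamma+6\Delta\le7\bar\Gamma.\tag{14}$$

By (E2), every $a$ in the span of a class satisfies

$$|\langle a,w\rangle|\le\delta\|a\|_\Sigma.\tag{15}$$

*The gradient has small atomic norm.* Optimality of $x^*$ gives subgradients $\gamma_e^*\in\partial\phi_e(\langle a_e,x^*\rangle)$ with $\sum_e\gamma_e^*a_e=0$. The functions

$$D_e(x)=\phi_e(\langle a_e,x\rangle)-\phi_e(\langle a_e,x^*\rangle)-\gamma_e^*\langle a_e,x-x^*\rangle$$

are convex and nonnegative, and they sum to $f-f^*$. Put $\gamma_e^\pm=\phi_e'(\langle a_e,c\pm w\rangle)-\gamma_e^*$. Then

$$g=\sum_e(\gamma_e^++\gamma_e^-)a_e,\qquad q(C)=\sum_{e\in C}(\gamma_e^+-\gamma_e^-)a_e.$$

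Convexity and nonnegativity of $D_e$ imply

$$s\,|\gamma_e^\pm|\,|\langle a_e,z_i\rangle|\le D_e(c\pm w+sz_i)+D_e(c\pm w-sz_i).$$

Sum over $e$, both signs and $i=1,\dots,n$. By (E1) and (14),

$$\|g\|_{\mathcal A}\le A:=\sum_{e,\pm}|\gamma_e^\pm|\,\|a_e\|_\Sigma\le\frac{14n\bar\Gamma}{s}=K\bar\Gamma.\tag{16}$$

In both branches of step 5, $\lambda\le1/\bar\Gamma\le4/\varepsilon$. Thus $\|\bar g\|_{\mathcal A}\le1$. By (E4) and (11), the measurement error is at most $2\lambda N^{-15}\|z\|\le N^{-13}\|z\|_{\Sigma^{-1}}$. Lemmas 5 and 4(a) give

$$\|\mathbb E\theta-\lambda g\|_\Sigma\le N^{-8}.\tag{17}$$

*Case 1: no move was made.* Here $\|w\|\le N^{-2}$. By convexity,

$$\langle g,v\rangle\ge Q(w)-2\|w\|\ge\bar\Gamma-\Delta\ge\bar\Gamma/2.$$

Hence $P(0,\lambda g)\ge1/2$.

*Case 2: a move was made.* Now $\Gamma(0)\le\bar\Gamma/2$, so

$$m=Q(w)-Q(0)\ge\bar\Gamma/2-\Delta/2\ge\bar\Gamma/4\ge\varepsilon/16.$$

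Lemma 6 therefore applies. For each class $C$, convexity and (15) give

$$m(C)\le\langle q(C),w\rangle\le\delta\|q(C)\|_\Sigma.\tag{18}$$

The classes with $m(C)<N^{-2}$ have total probability at most $MN^{-2}/m\le1/N$. For all other classes, $\|u^\circ\|_\Sigma=1$.

Monotonicity of subgradients gives $\gamma_e^\pm\langle a_e,v\pm w\rangle\ge0$. Consequently,

$$|\gamma_e^\pm|\,|\langle a_e,v\rangle|\le\gamma_e^\pm\langle a_e,v\rangle+2|\gamma_e^\pm|\,|\langle a_e,w\rangle|.$$

Combining this with (18), (15) and $\delta/m\le\lambda$, we obtain

$$\mathbb E|\langle u^\circ,v\rangle|\le\frac\delta m\sum_C|\langle q(C),v\rangle|\le\lambda\sum_{e,\pm}|\gamma_e^\pm|\,|\langle a_e,v\rangle|\le\lambda\langle g,v\rangle+2\lambda\delta A.$$

By (16) and the choice of parameters,

$$2\lambda\delta A\le8\delta^2K=439040\,L^4s<1/4.$$

Therefore $\mathbb EP(u^\circ,\lambda g)\ge1-1/N-1/4\ge1/2$.

*Errors.* By (11), $P$ is $(1+N^5)$-Lipschitz in each argument for $\|\cdot\|_\Sigma$, and it is affine in $\theta$. Lemma 6 and (17) thus give $\mathbb EP(u,\theta)\ge1/2-1/N$ on $\mathcal E$, in both cases.

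Outside $\mathcal E$, the bounds (10), (11) and Lemma 4(a) give $P\ge-N^7$. This event has probability at most $N^{-14}$, which proves the lemma. ∎

### A.4. Proof of Theorem 1

**One run.** Suppose the target is valid, and put $\Psi=\Phi(h)-h(x^*)$. Initially $\Psi=d-\|x^*\|_1\ge0$.

Evaluate (3) at $(x^*,N^{-8}I)$, using $\psi(\xi,\sigma)\le|\xi|+\sigma$ and $W\le N^4$. At every step this gives

$$\Psi\le1+4d\ln N\le5dL.$$

By Lemma 4(b), an update increases $\Psi$ by at least

$$\eta P(u,\theta)-2\eta^2-9\eta^2\|\theta\|_\Sigma^2.$$

By Lemmas 5 and 7, the conditional expectation of this quantity is at least

$$\eta/4-\eta^2(2+540LK^2)\ge\eta/8.$$

The expected number of updates is therefore at most $40dL/\eta\le T/4$. By Markov's inequality, the run returns a point with probability at least $3/4$.

An iteration uses $O(L^2)$ evaluations for the direction, $O(2^rkL)$ for the curvature, and $O(kL^2)$ in expectation for the gradient. Since $T=O(dL^{12})$, the expected cost of a run is $O(2^rkdL^{14})$. Abort any run that exceeds four times this bound. A run with a valid target still succeeds with probability at least $1/2$.

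**Choosing targets.** Maintain a point $x$ and a bound $D\ge f(x)-f^*$, starting from $x=0$ and $D=1$. While $D>\varepsilon$, put $\Delta=D/8$ and try the ten targets

$$\tau=\tilde f(x)-j\Delta,\qquad j=-1,0,\dots,8.$$

At least one of them is valid. Perform $2L$ independent runs for each target. Among $x$ and the returned points, keep one with the smallest $\tilde f$.

Except with probability $2^{-2L}=N^{-2}$, the new point has error at most $2\Delta+N^{-60}\le D/2$. We then halve $D$.

There are at most $L$ stages. The total failure probability is at most $1/N$, and the total cost is $O(2^rkdL^{16})$. Step 2 ensures that every returned point lies in $[-3,3]^d$. The truncations of $z_i$ and $\omega$ ensure that every query has norm at most $N^{35}$. Undoing the rescaling completes the proof. ∎

## B. Proof of Proposition 2

Rescale so that $G=2d$ and $R=1$. Then $\varepsilon\le1/(512d)$.

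Let $\chi(t)=t^2/2$ for $|t|\le1$, and $\chi(t)=|t|-1/2$ otherwise. Draw $b\sim\mathcal N(0,I/(16d))$, and put

$$f_b(x)=\sum_{i=1}^d\big(\chi(x_i)-b_ix_i\big).$$

By Markov's inequality, $\|b\|\le1$ with probability at least $15/16$. In that case $f_b$ satisfies Assumptions 1 with minimizer $b$, and

$$f_b(x)-f_b(b)\ge\tfrac12\|\bar x-b\|^2,$$

where $\bar x$ is the projection of $x$ onto $[-1,1]^d$.

Each query reveals one linear measurement of $b$. Suppose fewer than $d$ queries are made, and condition on the algorithm's seed and the answers. Along a unit vector orthogonal to all queries, $b$ is still Gaussian with standard deviation $1/(4\sqrt d)$.

The output $x$ therefore satisfies $\|\bar x-b\|\le\sqrt{2\varepsilon}$ with probability at most $4\sqrt{2\varepsilon d}\le1/4$. A successful algorithm would achieve this with probability at least $\frac23\cdot\frac{15}{16}>\frac14$, a contradiction. ∎
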